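# Deterministic inference in two-layer Bayesian networks with up to order N²/log N findings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a family of deterministic approximations to the likelihood of a two-layer network with $N$ diseases, $K$ findings and weights of size $O(1/N)$. Ng and Jordan (1999) obtained every polynomial rate of convergence in absolute error when $K$ is fixed. For logistic and leaky noisy-OR networks we obtain every polynomial rate in relative error, in polynomial time when $K\le N^{2-\alpha}$ for a fixed $\alpha>0$, and in quasi-polynomial time when $K\le cN^2/\log N$. We also show that approximation is NP-hard at a larger constant multiple of $N^2/\log N$.

## 1 Introduction

Diagnosis in a Bayesian network comes down to computing the probability of the evidence, since posterior probabilities are ratios of such likelihoods. Dense networks put exact computation out of reach. They also offer a compensation: a node with many weak parents receives a nearly constant input.

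Kearns and Saul (1998) turned this averaging effect into an error rate of $O(\sqrt{\log N/N})$ for two-layer networks with $N$ hidden nodes. Ng and Jordan (1999) replaced their point approximations by Taylor expansions and reached arbitrary polynomial rates. Both results concern absolute error, with the number $K$ of observed nodes held fixed. When $K$ grows, the likelihood is typically exponentially small, and the evidence moves the inputs away from their prior means. Relative error is then the guarantee that diagnosis requires.

In this paper we expand about the posterior, and determine all coefficients of the expansion from one system of self-consistency equations. At order $k$ the error in the log-likelihood is at most

$$N^2K^{5/2}(C_0k\eta)^{k+1},\qquad \eta=\frac K{N^2}+\frac{\sqrt{\min(K,N)}}N .$$

For a suitable $k$ this is small until $K$ is of order $N^2/\log N$. We then construct networks showing that the problem becomes NP-hard at the same order.

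## 2 Background

### 2.1 Two-layer networks

The network has independent binary diseases $d_1,\dots,d_N$ with arbitrary priors $p_j\in[0,1]$. It has $K\ge1$ observed binary findings, independent given $d$, with

$$P(f_i=1\mid d)=\psi\Big(\theta_{i0}+\sum_j\theta_{ij}d_j\Big),\qquad |\theta_{ij}|\le\tau/N\quad(j\ge1).$$

The index $i$ denotes a finding, $j$ a disease, and $a,b,c$ members of the set $V$ of all nodes. Let $J$ be the symmetric $V\times V$ matrix with $J_{ij}=J_{ji}=\theta_{ij}$ and zeros within each layer.

Let $\phi_i(x)$ be the log-probability of the observed value of $f_i$ at input $\theta_{i0}+x$, and put $I_i=\{\sum_j\theta_{ij}y_j:y\in[0,1]^N\}$. For a disease put $\phi_j(x)=\log(1-p_j+p_je^x)$ and $I_j=\mathbb R$.

We call the network *regular*, with constants $\rho\in(0,1]$ and $B\ge4$, if for each finding $a$ and each $x\in I_a$ the function $\phi_a$ is holomorphic on $|z-x|<\rho$, has $\phi_a''(x)\le0$, and satisfies

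$$|\phi_a''(x)|\le B,\qquad |\phi_a''(z)|\le B|\phi_a''(x)|\quad\text{for }|z-x|<\rho. \tag{1}$$

Both standard models are regular.

* For the logistic function, $\phi_i''(z)=-1/(4\cosh^2((\theta_{i0}+z)/2))$. Since $|\cosh\zeta|\ge\cosh(\operatorname{Re}\zeta)|\cos(\operatorname{Im}\zeta)|$, we may take $\rho=1$ and $B=4$.
* For noisy-OR, $\psi(z)=1-e^{-z}$, we assume nonnegative weights and leaks $\theta_{i0}\ge\theta_{\min}>0$. Here $\phi_i''(z)$ is $0$ or $-1/(4\sinh^2((\theta_{i0}+z)/2))$. Since $|\sinh\zeta|\ge|\sinh\operatorname{Re}\zeta|$, we may take $\rho=\min(1,\theta_{\min}/2)$ and $B$ depending only on $\theta_{\min}$.

The logistic calculation also shows that every disease satisfies (1), with $\phi_j''\ge0$ on $\mathbb R$.

### 2.2 The Ng and Jordan (MF) algorithms

The approximation MF($k$) replaces $P(f\mid d)$ by its degree-$k$ Taylor polynomial about the prior mean inputs. For fixed $K$, and $\psi$ with bounded derivatives, Ng and Jordan give an absolute error of $O(N^{-\lfloor k/2\rfloor-1})$. They also give the rate $O(1/N)$ for the variational bound of Jaakkola and Jordan (1999). Under the prior, $\log P(f\mid d)$ can fluctuate by order $K/\sqrt N$, so the expansion loses its small parameter when $K$ exceeds $\sqrt N$.

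### 2.3 Partition function methods

Later work on spin systems allows $K$ to grow. The zero-free regions of Barvinok (2024, 2026) cover $K=O(\sqrt N)$ for dense networks with priors of constant order. Anari et al. (2024) prove rapid mixing of Gibbs sampling when the Hessian of the log-density has small operator norm, which in the worst case restricts $K$ to a small multiple of $N$. Mikulincer and Sohn (2025) allow an Ising model one large negative eigenvalue.

Closest to our result is the deterministic scheme of Yi (2026), which resums the Gaussian part of an Ising model and truncates the rest. It treats zero external field and couplings of size $O(1/N)$, under a one-sided spectral condition. Findings induce couplings of size $K/N^2$, so this scale corresponds to $K=O(N)$. Our range involves large fields, interactions of all orders, and a Hessian with many large eigenvalues.

Several of our ingredients are classical. Expansions about a self-consistent mean appear in Plefka (1982), Opper and Winther (2001), and Barvinok and Hartigan (2010). Our equations truncate a Schwinger–Dyson hierarchy (see Guionnet, 2019). Measuring a tensor by all of its flattenings is familiar from noncommutative Khintchine inequalities (Haagerup & Pisier, 1993). The telescoping product is that of Jerrum, Valiant and Vazirani (1986).

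## 3 Algorithms based on self-consistent expansions

For motivation, define for $u\in\mathbb R^V$

$$Z(u)=E_d\exp\sum_i\big(u_ix_i+\phi_i(x_i)\big),\qquad x_i=\sum_j\theta_{ij}(d_j+u_j).$$

Then $Z(0)=P(f)$. If $p_j=0$, switching disease $j$ on multiplies the likelihood by $Z(e_j)/Z(0)$, where $e_j$ is a coordinate vector. Formally,

$$\partial_aZ=(Ju)_aZ+\sum_bJ_{ab}\,\phi_b'(\partial_b)Z .$$

We seek polynomials $Y_a$ to play the role of $\partial_a\log Z$. The proofs will not use this formal identity.

Let $\mathcal P$ be the space of real polynomials in $u$ of degree at most $k$, with products truncated at degree $k$. We identify a polynomial with the operator of multiplication by it. For a family $Y\in\mathcal P^V$ let $D_a=\partial_a+Y_a$. This is a matrix acting on $\mathcal P$, so holomorphic functions of it are defined in the usual way. A *solution* is a family satisfying

$$\operatorname{Res}(Y)_a:=Y_a-(Ju)_a-\sum_bJ_{ab}\,\phi_b'(D_b)1=0\qquad(a\in V). \tag{2}$$

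At $k=0$ these are the stationarity conditions of the Jaakkola and Jordan bound. We take $k\ge1$.

If the priors form a vector $v\in\{0,1\}^N$, then $\phi_j'\equiv v_j$. Because $\partial_i(Ju)_i=0$, the only solution is

$$Y_i=\sum_j\theta_{ij}v_j+(Ju)_i,\qquad Y_j=(Ju)_j+\sum_i\theta_{ij}\phi_i'(Y_i), \tag{3}$$

with $\phi_i'(Y_i)$ expanded to degree $k$.

A *base point* is any $x\in\prod_aI_a$. Given one, put $\Phi=\operatorname{diag}(\phi_a''(x_a))$ and

$$T(Y)=Y-(I-J\Phi)^{-1}\operatorname{Res}(Y). \tag{4}$$

The algorithm restores the priors one at a time. Let $Y^0$ be (3) with $v=0$. For the priors $(p_1,\dots,p_t,0,\dots,0)$, obtain $Y^t$ by iterating $T$ from $Y^{t-1}$, with base point $Y^{t-1}(0)$. The "SC($k$)" approximation is

$$\log\widehat P=\sum_i\phi_i(0)+\sum_{t=1}^N\lambda_t^{p_t}(Y^{t-1}),\qquad
\lambda_j^q(Y)=\log\Big(1-q+q\exp\int_0^1Y_j(se_j)\,ds\Big). \tag{5}$$

### 3.1 Analysis

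We count arithmetic operations, with exponentials, logarithms and Taylor coefficients of the $\phi_a$ available at unit cost. The parameter $\eta$ is as in the introduction.

**Theorem 1** *There are $c_0,C_0>0$, depending only on $\tau,\rho,B$, with the following property. For every regular network and every integer $1\le k\le c_0/\eta$, SC($k$) is well defined and*

$$\big|\log\widehat P-\log P(f)\big|\le N^2K^{5/2}(C_0k\eta)^{k+1}.$$

*An estimate satisfying this bound can be computed deterministically in $N^{O(k)}$ operations.*

The proof has two parts. We first show that (2) has solutions that are nearly constant on a ball of radius of order $\eta^{-1/2}$, whatever the dimension. Truncation errors are then exponentially small in $k$ on a much smaller ball. We deduce that the order in which priors are restored hardly matters. This forces (5) to obey, approximately, the recursion that defines the true likelihood.

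Throughout, $C$ denotes constants depending only on $\tau,\rho,B$. We fix $\delta>0$ small in terms of these constants, which do not depend on $\delta$. Set

$$c_0=\delta^3,\qquad R=\delta^2/\sqrt\eta,\qquad r=k\sqrt\eta/\delta,\qquad \varepsilon=(r/R)^{k+1}=(k\eta/\delta^3)^{k+1}.$$

Thus $r\le R$, $1/N\le\eta\le\delta^3$, $K\le N^2$ and $\eta(N+K)\le3K$.

### 3.2 Norms and linearization

Write $|\cdot|$ for the Euclidean norm. Let $V_0$ be the smaller layer, and let $\mathcal H$ be $\mathbb R^V$ with the Hilbert norm

$$\|u\|^2=|Ju|^2+\eta|u|^2+\eta^{-1}\sum_{a\in V_0}(Ju)_a^2 .$$

We have $|J_{ab}|\le\tau\eta$ and $|Je_a|\le\tau\sqrt\eta$. For $a\notin V_0$ the latter improves to $|Je_a|\le\tau\eta$, while for $a\in V_0$ the vector $Je_a$ vanishes on $V_0$. Hence

$$\|e_a\|\le C\sqrt\eta,\qquad |Ju|\le\|u\|,\qquad |(Ju)_a|\le C\sqrt\eta\,\|u\|. \tag{6}$$

Identify the degree-$n$ part $g_n$ of a polynomial with a symmetric tensor on $\mathcal H$, and let $|g_n|$ be its Hilbert–Schmidt norm. Then $|g_nh_l|\le|g_n||h_l|$, $|\partial_ag_n|\le n\|e_a\||g_n|$ and $|g_n(u)|\le|g_n|\|u\|^n$. For $s\in\{r,R\}$ define the Hilbert norm

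$$\|g\|_s^2=\sum_n(n+1)^2s^{2n}|g_n|^2 .$$

For $g,h\in\mathcal P$ we have

$$\|gh\|_s\le3\|g\|_s\|h\|_s,\qquad \|\partial_ag\|_s\le\frac{Ck\sqrt\eta}{s}\|g\|_s\le C\delta\|g\|_s. \tag{7}$$

The first bound holds with or without truncation. It follows from Young's inequality for sequences, using $n+l+1\le(n+1)+(l+1)$ and $\sum_ns^n|g_n|\le(\pi/\sqrt6)\|g\|_s$.

For a family $G$, define $\langle G\rangle$ by the formula for $\|\cdot\|_R$ with $\max_a|G_{a,n}|$ in place of $|g_n|$. This norm obeys (7) for the families $GH=(G_aH_a)_a$ and $\partial G=(\partial_aG_a)_a$. It lies between $\max_a\|G_a\|_R$ and $\sqrt{k+1}\max_a\|G_a\|_R$.

Fix a base point $x$. Put $w_a=|\phi_a''(x_a)|$, write $w$ also for the corresponding diagonal matrix, and let $|y|_w^2=\sum_aw_ay_a^2$. Note that $\eta\sum_aw_a\le CK$.

**Lemma 1** *The matrix $\Gamma=(I-J\Phi)^{-1}J$ exists and is symmetric, and*

$$|\Gamma wy|_w\le|y|_w,\quad |\Gamma u|_w\le C\|u\|,\quad |(\Gamma u)_a|\le C\sqrt\eta\|u\|,\quad |\Gamma e_a|_w\le C\sqrt\eta,\quad |\Gamma_{ab}|\le C\eta .$$

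**Proof.** Write $\Phi=Sw$, where $S$ is $+1$ on diseases and $-1$ on findings. Since $J$ is bipartite, $A=w^{1/2}Jw^{1/2}S$ is antisymmetric. Thus $\det(I-J\Phi)=\det(I-A)\ne0$, and $(I-A)^{-1}$ and $(I-A)^{-1}A$ have norm at most one. Symmetry follows from $\Gamma=J(I-\Phi J)^{-1}$.

The identity $w^{1/2}\Gamma=(I-A)^{-1}w^{1/2}J$ gives the first bound, and also $|\Gamma u|_w\le\sqrt B|Ju|$. The identity $\Gamma=J+J\Phi\Gamma$ then gives $|(\Gamma u)_a|\le|(Ju)_a|+B|Je_a||Ju|$. The remaining claims follow from (6) and the bounds preceding it. □

Let $\mathcal W$ consist of the weight vector $\eta w$ and the coordinate vectors $e_a$. Lemma 1 and Cauchy–Schwarz give

$$\|\Gamma wy\|_{\ell^2(\nu)}\le C\|y\|_{\ell^2(\eta w)}\qquad(\nu\in\mathcal W). \tag{8}$$

Expanding in an orthonormal basis extends (8) to entries $y_a$ in any Hilbert space. Define

$$\|G\|_{*,s}=\max_{\nu\in\mathcal W}\Big(\sum_a\nu_a\|G_a\|_s^2\Big)^{1/2}.$$

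This lies between $\max_a\|G_a\|_s$ and $C\sqrt K\max_a\|G_a\|_s$.

Let $\mathcal B(x)=\{Y:\max_a\|Y_a-x_a\|_R\le2\delta\}$. On this set, (7) shows that $D_a-x_a$ has operator norm at most $C_1\delta$ at both radii, for a constant $C_1$. Functions of $D_a$ may therefore be expanded about $x_a$. By (1) and Cauchy's estimate, the $l$-th Taylor coefficient of $\phi_a'$ has modulus at most $Bw_a\rho^{1-l}$ for $l\ge1$. Let $\sigma_a$ be $\phi_a'$ with its constant and linear Taylor terms removed. Substituting in (4) gives

$$T(Y)=\Gamma\big(u+(\sigma_a(D_a)1)_a\big)+\text{const}, \tag{9}$$

where the constant vector depends on neither $u$ nor $Y$.

For $\chi(z)=\sum_l\chi_l(z-x_a)^l$ put $L(\chi)=\sum_l l|\chi_l|(C_1\delta)^{l-1}$. Thus $L(\sigma_a)\le C\delta w_a$ and $L(\phi_a')\le Cw_a$. Suppose $D$ and $D'$ are within $C_1\delta$ of $x_a$ at both radii. Then for any operator $A$ and scalar $\alpha$,

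$$\begin{aligned}\|\chi(D)A-A\chi(D')\|&\le L(\chi)\,\|DA-AD'\|,\\ \|[\chi(D),A]-\alpha\chi'(D)\|&\le L(\chi)\,\|[D,A]-\alpha\|.\end{aligned} \tag{10}$$

These hold in the operator norms $R\to R$, $r\to r$ and $R\to r$. Both follow from the identity $X^lA-AX'^l=\sum_{n<l}X^n(XA-AX')X'^{\,l-1-n}$.

**Lemma 2** *For $s\in\{r,R\}$, the map $T$ is $\frac12$-Lipschitz on $\mathcal B(x)$ in $\|\cdot\|_{*,s}$. If $Y,Y'\in\mathcal B(x)$ and $Y'$ is a solution, then $\|Y-Y'\|_{*,s}\le C\|\operatorname{Res}(Y)\|_{*,s}$. In particular, $\mathcal B(x)$ contains at most one solution.*

**Proof.** By (7) and (10), $\|\sigma_a(D_a)1-\sigma_a(D_a')1\|_s\le C\delta w_a\|Y_a-Y_a'\|_s$. So (8) and (9) give the Lipschitz constant $C\delta\le\frac12$. If $T(Y')=Y'$, it follows that $\|Y-Y'\|_{*,s}\le2\|Y-T(Y)\|_{*,s}$. Finally, $(I-J\Phi)^{-1}=I+\Gamma\Phi$ has norm at most $C$ by (8). □

### 3.3 Existence of solutions

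Call a solution *tame* if $m=Y(0)$ is a base point and $\langle Y-m\rangle\le\delta$. The next lemma is the main estimate. It shows that a bound of this kind improves itself, so it does not degrade as priors are restored.

**Lemma 3** *Let $Y$ be a solution for which $m=Y(0)$ is a base point. Suppose that $\langle Y-m\rangle\le2\delta$ when the maxima are restricted to nodes with $w_a\ne0$ at $m$. Then $Y$ is tame.*

**Proof.** Take $x=m$. For a family $G$ and $1\le l\le n$, view $G_{a,n}$ as a linear map $\mathcal H^{\otimes l}\to\mathcal H^{\otimes(n-l)}$. Define

$$\beta_n(G)^2=\max_{1\le l\le n}\ \sup_{\xi\in\mathcal H^{\otimes l},\,\|\xi\|=1}\ \sum_aw_a\|G_{a,n}\xi\|^2,\qquad\beta_0(G)=0 .$$

Let $[G]$ be the seminorm given by the formula for $\|\cdot\|_R$ with $\beta_n(G)$ in place of $|g_n|$. Writing $G^+=G-G(0)$, we claim that

$$\begin{gathered}[\Gamma wG]\le[G],\qquad \langle\Gamma wG^+\rangle\le C\sqrt\eta\,[G],\qquad[\partial G]\le C\delta[G],\\ [GH]\le3[G]\langle H\rangle+3\langle G\rangle[H].\end{gathered} \tag{11}$$

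The first bound is Lemma 1 applied to the vectors $G_{a,n}\xi$. For the second, take $l=n$ and note that $|\sum_b\Gamma_{ab}w_bG_{b,n}\xi|\le|\Gamma e_a|_w\,\beta_n(G)$. For the third, $(\partial_aG_{a,n})\xi$ is $n$ times the contraction of $G_{a,n}\xi$ with $e_a$, so $\beta_{n-1}(\partial G)\le Cn\sqrt\eta\,\beta_n(G)$.

For the product, the tensor of $G_{a,n}H_{a,n'}$ is an average of permutations of $G_{a,n}\otimes H_{a,n'}$. Each permutation, viewed as a map, has the form $A_a\otimes A_a'$, where the factors are flattenings of the two tensors. Since $l\ge1$, at least one factor has an input index. If it is $A_a$, then

$$\sum_aw_a\|(A_a\otimes A_a')\xi\|^2\le\max_a|H_{a,n'}|^2\sum_aw_a\|(A_a\otimes I)\xi\|^2\le\max_a|H_{a,n'}|^2\,\beta_n(G)^2 .$$

The other case is symmetric. Summing over degrees as in (7) completes the proof of (11).

Now let $g=Y-m$. For $l\ge1$ let $G^{(l)}_a=(D_a-m_a)^l1$ if $w_a\ne0$, and $G^{(l)}_a=0$ otherwise. Then $G^{(l+1)}=\partial G^{(l)}+G^{(1)}G^{(l)}$ and $[G^{(1)}]=[g]$. Induction using (7) and (11) gives

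$$\langle G^{(l)}\rangle\le(C\delta)^l,\qquad[G^{(l)}]\le3l(C\delta)^{l-1}[g].$$

The series for $\sigma_a$ starts at $l=2$, and its coefficients are at most $Bw_a\rho^{1-l}$. Hence $\sigma_a(D_a)1=w_aH_a$ for a family with $[H]\le C\delta[g]$.

By (9), $g=\Gamma u+\Gamma wH^+$. Lemma 1 and (11) give $[g]\le CR+C\delta[g]$, so $[g]\le CR$. Applying them once more, now with the maxima over all nodes, gives

$$\langle g\rangle\le C\sqrt\eta\,R+C\sqrt\eta\,[H]\le C\delta^2\le\delta.\qquad\square$$

The solutions (3) are tame. Indeed, only findings can have $w_a\ne0$ there, and $\langle Ju\rangle\le C\sqrt\eta R=C\delta^2$.

**Lemma 4** *Let $Y$ be tame, and change one prior $p_j$ arbitrarily. For the new priors, iteration of $T$ from $Y$ with base point $m=Y(0)$ converges to a tame solution $Y'\in\mathcal B(m)$, and $\|Y'-Y\|_{*,R}\le C\eta$.*

We call $Y'$ the *continuation* of $Y$.

**Proof.** The new residual of $Y$ is $g\,Je_j$, where $g$ is the difference between the old and new values of $\phi_j'(D_j)1$. Since $\|g\|_R\le C$, Lemma 1 gives $\|T(Y)-Y\|_{*,R}=\|g\,\Gamma e_j\|_{*,R}\le C\eta$. The closed ball of radius $2C\eta$ about $Y$ lies in $\mathcal B(m)$. By Lemma 2, $T$ is a contraction of this ball, with a fixed point $Y'$.

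By (2), $Y_i'(0)=\sum_l\theta_{il}y_l$, where $y_l=(\phi_l'(D_l')1)(0)$ for each disease $l$. We have $|y_l-\phi_l'(m_l)|\le C\delta w_l$ and $w_l=\phi_l'(m_l)(1-\phi_l'(m_l))$. Thus $y_l\in[0,1]$, and $Y'(0)$ is a base point. Finally, $\langle Y'-Y'(0)\rangle\le\delta+C\eta\sqrt{k+1}\le2\delta$, so Lemma 3 applies. □

### 3.4 Consistency of solutions

In this subsection $O(\alpha)$ denotes a polynomial with $\|\cdot\|_r\le C\alpha$, or an operator with $R\to r$ norm at most $C\alpha$. Operator errors of this kind are preserved under composition with operators bounded at both radii.

Truncation breaks the product rule only in the top degree. The operator $[\partial_a,g]-(\partial_ag)$ sends $h$ to $-\partial_a(gh)_{k+1}$, where $gh$ is the untruncated product. The $r$-norm of this polynomial is at most $Ck\sqrt\eta\,r^kR^{-k-1}\|gh\|_R$. Since $k\sqrt\eta=\delta r$,

$$[\partial_a,g]=(\partial_ag)+O(\varepsilon\|g\|_R). \tag{12}$$

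A solution need not be a gradient. The next lemma shows that it nearly is.

**Lemma 5** *For a tame solution, $[D_a,D_c]=O(K^{3/2}\varepsilon)$ for all $a,c$.*

**Proof.** Take $x=Y(0)$ and put $\Omega_{ac}=\partial_aY_c-\partial_cY_a=[D_a,D_c]1$. By (12), $[D_a,D_c]=\Omega_{ac}+O(\varepsilon)$. This is $O(\omega_{ac})$, where $\omega_{ac}=\|\Omega_{ac}\|_r+\varepsilon$.

Abbreviate $\sigma_b(D_b)$ to $\sigma_b$, and put $A_a=D_a-\sum_b\Gamma_{ab}\sigma_b$ and $U_a=(\Gamma u)_a$. By (9), each $(A_a-U_a)1$ is a constant. Therefore $[A_a-U_a,A_c-U_c]1=0$.

Lemma 1 gives $\|U_c\|_R\le C\delta^2$ and $\sum_b|\Gamma_{ab}|w_b\le C\sqrt K$. So (10) and (12) imply

$$[A_a,U_c]=\Gamma_{ac}-\sum_b\Gamma_{ab}\Gamma_{bc}\,\sigma_b'(D_b)+O(\sqrt K\varepsilon).$$

The main terms are symmetric in $a$ and $c$, and $[U_a,U_c]=0$. Hence $[A_a,A_c]1=O(\sqrt K\varepsilon)$. Written out, this says

$$\Omega_{ac}=\sum_b\Gamma_{cb}[D_a,\sigma_b]1+\sum_b\Gamma_{ab}[\sigma_b,D_c]1-\sum_{b,b'}\Gamma_{ab}\Gamma_{cb'}[\sigma_b,\sigma_{b'}]1+O(\sqrt K\varepsilon).$$

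By (10), the three commutators are $O(\delta w_b\omega_{ab})$, $O(\delta w_b\omega_{bc})$ and $O(\delta^2w_bw_{b'}\omega_{bb'})$.

Let $\|\omega\|=\max_{\nu,\nu'\in\mathcal W}(\sum_{a,c}\nu_a\nu_c'\omega_{ac}^2)^{1/2}$. The all-ones array has norm at most $CK$. Applying (8) in each summed index gives $\|\omega\|\le C\delta\|\omega\|+CK^{3/2}\varepsilon$. Thus $\omega_{ac}\le\|\omega\|\le CK^{3/2}\varepsilon$. □

**Lemma 6** *Let $Y$ be tame, and let $j\ne l$ be diseases with $p_j=p_l=0$. Let $Y'$ be the continuation of $Y$ to $p_j=q$, and $Y''$ its continuation to $p_l=q'$. Then*

$$\big|\lambda_j^q(Y)+\lambda_l^{q'}(Y')-\lambda_l^{q'}(Y)-\lambda_j^q(Y'')\big|\le CK^{5/2}\varepsilon .$$

**Proof.** Let $m=Y(0)$ and $\chi(z)=(1-q+qe^z)/(1-q+qe^{m_j})$. Define $\bar\chi$ likewise from $q'$ and $m_l$. The function $\chi$ is a convex combination of $1$ and $e^{z-m_j}$, so $L(\chi)\le C$.

*Step 1: an operator formula for $\lambda$.* Let $X\in\mathcal B(m)$, $g=X_j-m_j$ and $y_s=e^{s(\partial_j+g)}1$ for $0\le s\le1$. Then $\|y_s\|_R\le2$. Let $o_s$ be the part of the untruncated product $gy_s$ of degree above $k$, and let $\gamma(s)=\int_0^sg(te_j)\,dt$. Differentiation gives

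$$\frac d{ds}\Big(y_s((1-s)e_j)\,e^{\gamma(1-s)}\Big)=-o_s((1-s)e_j)\,e^{\gamma(1-s)} .$$

Since $\|e_j\|\le r$, we have $|\gamma|\le C\delta$, and the right side is $O(\varepsilon)$. So $y_1(0)=e^{\gamma(1)}+O(\varepsilon)$. Both numbers are within $C\delta$ of one, and hence

$$\lambda_j^q(X)=\log(1-q+qe^{m_j})+\log\big(\chi(\partial_j+X_j)1\big)(0)+O(\varepsilon). \tag{13}$$

*Step 2: an explicit approximation to $Y'$.* Put $h=\chi(D_j)1$. Then $\|h-1\|_R\le C\delta$, so $h$ has an inverse in $\mathcal P$ of norm at most two. Define $\widehat Y_a=Y_a+h^{-1}\partial_ah$. By (7), $\|\widehat Y_a-Y_a\|_R\le C\delta^2$, so $\widehat Y\in\mathcal B(m)$. By (12), as operators,

$$D_a\,h=h\,\widehat D_a+O(\varepsilon). \tag{14}$$

Let $Q_a=D_a-(Ju)_a-\sum_bJ_{ab}\phi_b'(D_b)$ for the old priors, so that $Q_a1=0$. We have $\sum_b|J_{ab}|w_b\le C\sqrt K$. Lemma 5, (10) and (12) therefore give

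$$[Q_a,\chi(D_j)]=J_{aj}\chi'(D_j)+O(K^2\varepsilon).$$

Apply this to $1$, and note that $\chi'(D_j)1=(\chi'/\chi)(D_j)h$. We obtain

$$\big(Q_a-J_{aj}(\chi'/\chi)(D_j)\big)h=O(K^2\varepsilon).$$

Changing $p_j$ from $0$ to $q$ changes $\phi_j'$ from $0$ to $\chi'/\chi$. By (14) and (10), the left side is therefore $h\operatorname{Res}(\widehat Y)_a+O(\sqrt K\varepsilon)$, with the residual taken for the new priors. So $\operatorname{Res}(\widehat Y)_a=O(K^2\varepsilon)$, and Lemma 2 yields $Y_a'=\widehat Y_a+O(K^{5/2}\varepsilon)$.

*Step 3: symmetry.* Step 2, (10) and (14) give

$$h\cdot\bar\chi(D_l')1=\bar\chi(D_l)\chi(D_j)1+O(K^{5/2}\varepsilon).$$

Evaluate at $u=0$, where both main terms are within $C\delta$ of one, and use (13). Up to $O(K^{5/2}\varepsilon)$, the sum $\lambda_j^q(Y)+\lambda_l^{q'}(Y')$ equals

$$\log(1-q+qe^{m_j})+\log(1-q'+q'e^{m_l})+\log\big(\bar\chi(D_l)\chi(D_j)1\big)(0).$$

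The other sum has the same expression with the two operators reversed. By Lemma 5 and (10), they commute up to $O(K^{3/2}\varepsilon)$. □

### 3.5 Proof of Theorem 1

Lemma 4 shows that SC($k$) is well defined. Let $v\in\{0,1\}^N$ have $v_1=\dots=v_t=0$, and let $\ell_t(v)$ be the exact log-likelihood under the priors $(p_1,\dots,p_t,v_{t+1},\dots,v_N)$. Then $\ell_N(0)=\log P(f)$, and

$$\ell_t(v)=\log\big((1-p_t)e^{\ell_{t-1}(v)}+p_te^{\ell_{t-1}(v+e_t)}\big). \tag{15}$$

Let $Y^{0,v}$ be (3), and let $Y^{t,v}$ be the continuation of $Y^{t-1,v}$ that restores $p_t$. Put

$$\hat\ell_t(v)=\ell_0(v)+\sum_{s\le t}\lambda_s^{p_s}(Y^{s-1,v}).$$

The algorithm computes $\hat\ell_N(0)$. The other values of $v$ are used only in the proof.

Suppose $j>t$ and $v_j=0$. We claim that $Y^{t,v+e_j}$ is the continuation of $Y^{t,v}$ to $p_j=1$. For $t=0$ this holds because (3) is the only solution. If it holds for $t-1$, then the two solutions are joined by three continuations, through $Y^{t-1,v}$ and $Y^{t-1,v+e_j}$. They differ by at most $C\eta$ at each node, so $Y^{t,v+e_j}\in\mathcal B(Y^{t,v}(0))$. Uniqueness in Lemma 2 proves the claim.

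Now define the defect

$$\Delta_t(v,j)=\hat\ell_t(v+e_j)-\hat\ell_t(v)-\lambda_j^1(Y^{t,v}).$$

By (3), $\Delta_0(v,j)$ is a sum of $K$ Taylor remainders, one for each $\phi_i$ expanded to degree $k+1$ with increment $\theta_{ij}$. Since $\tau/(\rho N)\le\min(\frac12,r/R)$, condition (1) gives $|\Delta_0|\le CK\varepsilon$. By the claim, Lemma 6 applied to $Y^{t-1,v}$ and the diseases $t,j$ gives $|\Delta_t(v,j)-\Delta_{t-1}(v,j)|\le CK^{5/2}\varepsilon$. All defects are therefore at most $CNK^{5/2}\varepsilon$.

By the definition of $\lambda$,

$$\hat\ell_t(v)=\log\big((1-p_t)e^{\hat\ell_{t-1}(v)}+p_te^{\hat\ell_{t-1}(v+e_t)-\Delta_{t-1}(v,t)}\big).$$

The right side of (15) is 1-Lipschitz in $\ell_{t-1}$ for the maximum norm. So each step increases $\max_v|\hat\ell_t(v)-\ell_t(v)|$ by at most one defect. The final error is at most $CN^2K^{5/2}\varepsilon$, which has the stated form.

It remains to count operations. The dimension of $\mathcal P$ is at most $(N+K+1)^k=N^{O(k)}$. The power series and the iteration converge geometrically, and $\varepsilon\ge N^{-k-1}$. Thus $O(k\log N)$ terms and iterations determine each $Y^t_a$ to accuracy $\varepsilon/N^3$ in $\|\cdot\|_R$, which suffices for (5).

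These numerical errors do not accumulate across stages. Given such an approximation to $Y^{t-1}$, use the base point $x$ nearest to its constant terms. By (1), this changes the weights $w_a$ by a factor of at most $B$. The starting family lies in a $\|\cdot\|_{*,R}$-ball of radius $C\eta$ about the exact $Y^t$, and this ball lies in $\mathcal B(x)$. By Lemma 2 the iteration still converges to $Y^t$. □

Three cases deserve separate mention, each for large $N$. The last two use $N^2K^{5/2}\le N^7$.

* **Fixed $K$.** SC($k$) has relative error $O(N^{1-k})$ for fixed $k\ge2$.
* **$K\le N^{2-\alpha}$, with $0<\alpha\le\frac12$.** Here $\eta\le2N^{-\alpha}$, so the log-likelihood error is $O(N^{7-\alpha(k+1)})$. Every polynomial rate is attained at a fixed order, and hence in polynomial time.
* **$K\le c_sN^2/\log N$.** Given $s>0$, take $k=\lceil(s+7)\log N\rceil$ and $c_s$ small enough that $k\eta\le\min(c_0,1/(eC_0))$. The log-likelihood error is at most $N^{-s}$, and the time is $N^{O(\log N)}$.

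The same rates hold for the posteriors $P(d_j=1\mid f)=p_jP(f\mid d_j=1)/P(f)$, by running the algorithm twice.

## 4 Hardness results for artificial networks

The order $N^2/\log N$ cannot be exceeded unless NP has quasi-polynomial time algorithms. The obstruction is that a sum over an integer count leaves a periodic term of size $e^{-\Theta(N^2/K)}$, and many such terms can be made to add up. The same Poisson summation effect underlies the smoothing parameter of a lattice (Micciancio & Regev, 2007). Auxiliary notation in this section is independent of Section 3.

**Theorem 2** *Fix $\tau>0$, and let $\psi$ be the logistic or noisy-OR function. There is a constant $C$ such that approximating $P(f)$ within a factor $\exp(N^{1/15})$ is NP-hard for networks with $K\le CN^2/\log N$. This holds with all priors equal to $\frac12$, weights in $[0,\tau/N]$ and, for noisy-OR, leaks at least $\frac12$.*

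**Proof.** We reduce from positive one-in-three satisfiability, which is NP-complete (Garey & Johnson, 1979, problem LO4). Given triples of Boolean variables, it asks whether some assignment makes exactly one variable true in each triple. Let $t$ be the total number of variables and triples, padded to a large power of two.

Define $t$ affine forms $g_c(y)$: the form $y_v$ for each variable, and $(y_u+y_v+y_w-1)/3$ for each triple. A satisfying assignment makes all of them integers. If there is none, then at every $y$ in the unit cube some form is at distance at least $\frac16$ from $\mathbb Z$. To see this, suppose every $y_v$ is at distance less than $\frac16$, and round $y$. A violated triple then has its form in $\{-\frac13,\frac13,\frac23\}$, and rounding moved that form by less than $\frac16$.

*Diseases.* Put $N=t^{90}$ and $m=t^8$, and form disjoint blocks of diseases as follows.

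* Each variable $v$ has $t^5$ diseases, with average $y_v$.
* Each pair $(c,l)$ with $1\le c\le t$ and $1\le l\le m$ has $t^4$ diseases. Let $S_{cl}$ be their sum minus $t^4/2$, and put $r_{cl}=S_{cl}+g_c(y)$.
* One more block has $t^{28}$ diseases. Let $S_0$ be their sum minus $t^{28}/2$. Put $r_0=S_0+W$, where $W\le2t^{13}$ is the sum of the diseases in the earlier blocks.

The remaining diseases have no children.

*Findings.* Let $H_1$ be a Sylvester Hadamard matrix of order $t$. Let $H_2$ be the tensor power, of order $m$, of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. It is a Hadamard matrix with all row sums $t^4$. Let $\sigma$ range over the $2tm$ rows of $\pm H_1\otimes H_2$. These vectors have mean zero and identity covariance, and $|\sum_l\sigma_{cl}|=t^4$ for each $c$. With $\psi(z_*)=\frac12$, define

$$z_\sigma=z_*+\frac\tau{2N}\Big(r_0+\sum_{c,l}\sigma_{cl}r_{cl}\Big).$$

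Each disease in a block has coefficient $1$ in $r_0$. Its coefficient in the last sum has modulus at most $1$; for a variable block the bound is $t\cdot t^4/t^5$. So all weights lie in $[0,\tau/N]$. Also $z_\sigma=z_*+O(t^{28}/N)$ for every $d$. For noisy-OR, $z_*=\log2$, so the leaks exceed $\frac12$. Rounding $z_*$ to $O(\log N)$ bits changes the log-likelihood by $o(1)$.

Give each input $z_\sigma$ to $n$ positive and $n$ negative findings, so that $K=4tmn$. At $z_*$ the function $\log(\psi(1-\psi))$ has derivative zero and second derivative $-\kappa$, where $\kappa=\frac12$ for the logistic function and $\kappa=2$ for noisy-OR. Put $\beta=\kappa\tau^2K/(8N^2)$, and choose $n$ so that

$$2\pi^2/\log t\le\beta\le4\pi^2/\log t .$$

Then $K\le CN^2/\log N$. The total cubic Taylor remainder is $O(Kt^{84}/N^3)=o(1)$, so uniformly in $d$,

$$P(f\mid d)=(1+o(1))\,2^{-K}\exp\Big(-\frac\beta2\Big(r_0^2+\sum_{c,l}r_{cl}^2\Big)\Big).$$

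*Summing a block.* Let $q=e^{-2\pi^2/\beta}\in[t^{-1},t^{-1/2}]$. By Poisson summation,

$$\vartheta(x):=\sum_{s\in\mathbb Z}e^{-\beta(s+x)^2/2}=\sqrt{2\pi/\beta}\,\sum_{s\in\mathbb Z}q^{s^2}\cos2\pi sx .$$

Thus $\vartheta(x)\le\vartheta(0)\le2\sqrt{2\pi/\beta}$. If $x$ is at distance at least $\frac16$ from $\mathbb Z$, the terms $s=\pm1$ give $\vartheta(x)\le(1-q/2)\vartheta(0)$.

Let $S$ be the centered sum of an even number $M$ of fair bits. The product formula for ratios of binomial coefficients gives $1-2s^2/M\le P(S=s)/P(S=0)\le1$. Define

$$A_M=P(S=0)\,\vartheta(0),\qquad h_M(x)=A_M^{-1}\,Ee^{-\beta(S+x)^2/2}.$$

Then $h_M(x)\le\vartheta(x)/\vartheta(0)$ for all $x$. For integer $x$ we also have $h_M(x)\ge1-O((x^2+\log t)/M)$, because $\sum_ss^2e^{-\beta s^2/2}=O(\vartheta(0)/\beta)$.

Summing over $S_0$ first contributes $(1-o(1))A_{t^{28}}$, uniformly in $W$. Summing next over the $S_{cl}$ gives

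$$P(f)=(1+o(1))\,Z_0\,E_y\prod_ch_{t^4}(g_c(y))^m,\qquad Z_0=2^{-K}A_{t^{28}}A_{t^4}^{tm}.$$

The number $Z_0$ can be computed within a factor of two in polynomial time.

If a satisfying assignment exists, $y$ equals it with probability at least $2^{-t^6}$, so $P(f)\ge Z_0e^{-O(t^6)}$. Otherwise

$$P(f)\le2Z_0\big(1-1/(2t)\big)^{t^8}\le2Z_0e^{-t^7/2}.$$

An approximation within the factor $e^{t^6}=\exp(N^{1/15})$ separates the two cases. □

## 5 Conclusions and extension to other transfer functions

We have extended the polynomial convergence rates of Ng and Jordan from absolute to relative error, and from a fixed number of findings to order $N^2/\log N$. Theorem 2 shows that this range is optimal up to a constant factor, unless NP has quasi-polynomial time algorithms.

Concavity entered only through Lemma 1, and it can be dropped when $K$ is at most a small multiple of $N$. Suppose only that the $\phi_i$ are holomorphic with $|\phi_i''|\le B$ on the discs in (1), and that $K\le N/(2B\tau)^2$. Set $w_i=B$ for all findings, so that $\Phi=Sw$ with $S$ diagonal and $\|S\|\le1$. Then $\|w^{1/2}Jw^{1/2}\|\le B\tau\sqrt{K/N}\le\frac12$. In the proof of Lemma 1 we now have $\|(I-A)^{-1}\|\le2$ and $\|(I-A)^{-1}w^{1/2}Jw^{1/2}\|\le1$, so its conclusions hold. The rest of the proof of Theorem 1 is unchanged.

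Our analysis needs an analytic transfer function, whereas that of MF($k$) needs only bounded derivatives. We have not optimized the prefactor or the running time, and have not tested SC($k$) numerically. We leave open whether deterministic polynomial time is possible throughout the range $K\le cN^2/\log N$.
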